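\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\se}{\mathsf e}
\newcommand{\sff}{\mathsf f}
\newcommand{\hN}{\hat N}
\newcommand{\ea}{\mathrm{ea}}

\title{Energy-Constrained Strong Data-Processing and\\
Information Dissipation in Quantum Repeater Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong data-processing inequalities (SDPI) quantify the distinguishability
destroyed by a noisy channel. Bosonic Gaussian channels, including optical loss,
have contraction coefficient one, so SDPI built on contraction coefficients give
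no information about them. In this work, we prove non-linear SDPI for the
hockey-stick divergence under a mean energy constraint, for every Gaussian
channel with non-degenerate noise. We use them to determine how much information
survives $n$ such channels joined by arbitrary quantum repeaters that emit $E$
photons on average. If the repeaters share entanglement, the optimal trace
distance is asymptotic to $4\kappa E/\ln n$, and the optimal Holevo information
to $\kappa E\ln\ln n/\ln n$. The constant $\kappa$ is explicit and equals
$\lambda/(1-\lambda)$ for pure loss with transmissivity $\lambda$. Without
assistance the orders are the same, and we determine the constants within a
factor of two. For pure loss we also obtain an explicit non-asymptotic SDPI that
does not depend on the number of modes. It bounds the lifetime of a bit, under
any error correction scheme, by an exponential of the photon number.
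\end{abstract}

\tableofcontents

\section{Introduction}

By data processing, a channel $\cN$ cannot increase a divergence $\mathsf D$
between two states. A strong data-processing inequality (SDPI) says how much the
divergence must decrease. The linear form is
\begin{equation}
 \mathsf D(\cN(\rho)\Vert\cN(\sigma))\le\eta_{\mathsf D}(\cN)\,\mathsf D(\rho\Vert\sigma),
\end{equation}
where $\eta_{\mathsf D}(\cN)$ is the contraction
coefficient~\cite{Dobrushin,HiaiRuskai}. When $\eta_{\mathsf D}(\cN)<1$,
information decays exponentially along a cascade of copies of $\cN$, whatever is
done between them.

Non-linear SDPI are needed when the coefficient equals one. Polyanskiy and
Wu~\cite{PW} introduced the Dobrushin curve for this purpose and computed it for
classical Gaussian noise under an average power constraint. They showed that,
after $n$ links with optimal relays, total variation is of order $1/\ln n$ and
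mutual information is of order $\ln\ln n/\ln n$; see also~\cite{CPW}. Huber,
K\"onig and Tomamichel~\cite{HKT} formulated the energy-constrained cascade
problem for quantum channels and gave an algorithm for the Dobrushin curve in
finite dimensions.

Recently, Nuradha, George and Hirche~\cite{NGH} proved non-linear SDPI for the
quantum hockey-stick divergence $E_\gamma$ and introduced quantum $F_\gamma$
curves. Their results, and subsequent ones~\cite{NGH2,Shi}, concern channels
satisfying a privacy-type noise condition. They propose energy constraints and
the relative entropy as directions for further work.

The basic energy-constrained channels are the bosonic Gaussian channels. They
satisfy no such privacy condition, since distant coherent states remain almost
perfectly distinguishable. Their capacities have been studied in
depth~\cite{Holevo,ALG,FMLG}, and there are no-go theorems for \emph{Gaussian}
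repeaters~\cite{Namiki,AhmedSmith}. To our knowledge, the following question has
remained unanswered: with arbitrary repeaters of bounded mean energy, how much
information survives $n$ links? The coupling method of~\cite{PW} does not apply,
and coherence can change even the order of decay (Remark~\ref{rem:coherence}).
The goal of this work is to answer this question.

\subsection{Contributions}

To a Gaussian channel we attach two explicit constants
$\kappa_0\le\kappa\le2\kappa_0$, defined in~\eqref{eq:kappa}. The first is the
error exponent of homodyne detection. The second also depends on the commutators
of the noise. Our results are as follows.

\begin{itemize}
\item We show that if the channel almost preserves $E_\gamma(\rho\Vert\sigma)$,
then the positive and negative parts of $\rho-\gamma\sigma$ are far apart in
phase space, in a sense that allows an arbitrary quantum reference system
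(Proposition~\ref{prop:sep}). This yields non-linear SDPI
(Theorem~\ref{thm:sdpi}), bounds on the energy-constrained $F_\gamma$ curves,
and the exact exponent of the complete Dobrushin curve
(Theorem~\ref{thm:curves}).

\item For pure loss with transmissivity $\lambda$, on any number of modes, we
show that inputs with trace distance $t$ and mean photon number $E$ have output
trace distance at most
\begin{equation}
 t\left(1-\frac{(1-\lambda)^4}{162}
 \exp\!\left(-\frac{4\lambda}{1-\lambda}\,\frac Et\right)\right).
\end{equation}
A similar bound holds for every $E_\gamma$ (Theorem~\ref{thm:loss}).

\item For $n$ links with entanglement-assisted repeaters, we determine the
optimal trace distance and Holevo information to leading order
(Theorems~\ref{thm:T} and~\ref{thm:I}):
\begin{equation}
 T_n^{\ea}(E)\sim\min\left\{1,\frac{4\kappa E}{\ln n}\right\},\qquad
 I_n^{\ea}(E)\sim\kappa E\,\frac{\ln\ln n}{\ln n}.
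\end{equation}
The first formula allows $E$ to grow with $n$. Thus, to leading order,
$\ln n/(4\kappa)$ photons per link are necessary and sufficient to carry one bit
reliably.

\item Without assistance, the same theorems determine the constants up to the
factor $\kappa/\kappa_0\le2$. This factor is one for additive classical noise.
We do not close the gap for other channels.
\end{itemize}

Our starting point is the Jordan decomposition argument of~\cite{NGH}. Sparse
signalling with decode-and-forward relays, and passing to other divergences by
integrating $E_\gamma$, are ideas used in the classical
setting in~\cite{PW,CPW}. Other borrowed ideas are credited where they appear.

\section{Notations and Preliminaries}

Hilbert spaces are separable and logarithms are natural. Identity operators and
identity channels on reference systems are suppressed. For $\gamma\ge1$, the
hockey-stick divergence~\cite{SharmaWarsi} is
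$E_\gamma(\rho\Vert\sigma)\coloneqq\Tr(\rho-\gamma\sigma)_+$, and $E_1$ is the
normalized trace distance. For positive trace-class operators $P,Q$, set
\begin{align}
 \se(P,Q)&\coloneqq\min_{0\le M\le I}\Tr[(I-M)P+MQ]=\Tr P-\Tr(P-Q)_+,\label{eq:e}\\
 \sff(P,Q)&\coloneqq\Vert\sqrt P\sqrt Q\Vert_1 .
\end{align}
We use the following standard facts.
\begin{enumerate}
\item[(F1)] Neither $\se$ nor $\sff$ decreases under a channel, or when an
argument increases in the operator order.
\item[(F2)] $\se(P,Q)\le\Tr[\sqrt P\sqrt Q]\le\sff(P,Q)\le
\sqrt{\Tr[P+Q]\,\se(P,Q)}$~\cite{PS,FvdG}. The first inequality is equivalent to
$\Vert\sqrt P-\sqrt Q\Vert_2^2\le\Vert P-Q\Vert_1$.
\item[(F3)] $\sff$ is countably subadditive in each argument, because
$\Tr\sqrt{\,\cdot\,}$ is. Also,
$\sff(M_1^\dagger M_1,M_2^\dagger M_2)=\Vert M_1M_2^\dagger\Vert_1$.
\item[(F4)] (Uhlmann) If $p,q$ purify $P,Q$ and $M$ is bounded, then
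$\Vert\sqrt PM\sqrt Q\Vert_1=\sup_U|\langle p|M\otimes U|q\rangle|$, over
contractions $U$ on the purifying system. Some purifications satisfy
$\langle p|q\rangle=\sff(P,Q)$.
\item[(F5)] For spectral decompositions $P=\sum_ia_i|x_i\rangle\langle x_i|$ and
$Q=\sum_jb_j|y_j\rangle\langle y_j|$, one has
$\se(P,Q)\ge\frac12\sum_{i,j}\min\{a_i,b_j\}|\langle x_i|y_j\rangle|^2$~\cite{NS}.
\end{enumerate}

The system $A$ consists of $m$ bosonic modes with total photon number $\hN$. The
vector $\hat r$ lists the quadratures $(a_j+a_j^\dagger)/2$ and
$(a_j-a_j^\dagger)/2i$, so $[\hat r_j,\hat r_k]=\frac i2\Omega_{jk}$. For
$z\in\mathbb R^{2m}\cong\mathbb C^m$, the displacement $D(z)$ shifts $\hat r$ by
$z$, and $|z\rangle=D(z)|0\rangle$ has $|z|^2$ photons on average. Let $B_a$ be
the closed ball of radius $a$ about the origin. For a trace-class operator $P$ on
$AR$ and a Borel set $S$, put
\begin{equation}
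 \Pi_S\coloneqq\pi^{-m}\!\int_S|z\rangle\langle z|\,dz,\qquad
 P(S)\coloneqq\Tr_A[\Pi_SP],\qquad P[S]\coloneqq\Tr P(S).
\end{equation}
Thus $\rho[\cdot]$ is the heterodyne distribution, with second moment
$\Tr[\hN\rho]+m$, while $\rho(S)$ is an operator on $R$. As in~\cite{PW}, we
constrain the average energy of a pair of states:
\begin{equation}
 \cG_E\coloneqq\{(\rho,\sigma):\Tr[\hN(\rho+\sigma)]\le2E\}.
\end{equation}

\subsection{Gaussian Channels and Their Exponents}

Up to an output displacement, a Gaussian channel on $m$ modes is given
by~\cite{Holevo}
\begin{equation}
 \cN^\dagger(e^{ik\cdot\hat r})=e^{ik\cdot X\hat r}e^{-k^TYk/8},\qquad
 Y+iK\ge0,\qquad K\coloneqq\Omega-X\Omega X^T .
\end{equation}
Throughout, $X\ne0$ and $Y>0$. The second condition excludes noiseless
quadratures, which can preserve a bit forever. Define
\begin{equation}\label{eq:kappa}
\begin{gathered}
 \widetilde Y\coloneqq Y^{1/2}\Big(I+\sqrt{I+(Y^{-1/2}KY^{-1/2})^2}\Big)Y^{1/2},\\
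 \kappa\coloneqq\Vert X^T\widetilde Y^{-1}X\Vert,\qquad
 \kappa_0\coloneqq\tfrac12\Vert X^TY^{-1}X\Vert .
\end{gathered}
\end{equation}
The matrix $Y^{-1/2}KY^{-1/2}$ is antisymmetric with norm at most one. Hence
$Y\le\widetilde Y\le2Y$ and $\kappa_0\le\kappa\le2\kappa_0$, with
$\kappa=\kappa_0$ if $K=0$. For $X=\sqrt\tau I$ and $Y=yI$, we get
$\kappa=\tau/(y+\sqrt{y^2-(1-\tau)^2})$. In particular:
\begin{center}
\begin{tabular}{l|l}
Channel & $\kappa$\\\hline
Pure loss, transmissivity $\lambda$ & $\lambda/(1-\lambda)$\\
Thermal loss, $N_b$ environment photons & $(\sqrt{N_b+1}-\sqrt{N_b})^2\lambda/(1-\lambda)$\\
Quantum-limited amplifier, gain $g$ & $g/(g-1)$\\
Additive noise, $N_b$ added photons & $1/(4N_b)$
\end{tabular}
\end{center}

The orthogonal normal form of $Y^{-1/2}KY^{-1/2}$ provides an invertible real
matrix $L$ and numbers $\nu_1,\dots,\nu_l\ge1$ such that
\begin{equation}
 Y=L\Big(\bigoplus_{j}\nu_jI_2\oplus I\Big)L^T,\qquad
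 K=L\Big(\bigoplus_{j}\Omega_1\oplus0\Big)L^T,
\end{equation}
where $\Omega_1$ is the one-mode symplectic form. The \emph{noise system} of
$(Y,K)$ consists of $l$ modes and $2m-2l$ classical real variables, with
coordinates $\hat e$. Its state $\theta_0$ is the product of thermal states with
$(\nu_j-1)/2$ photons and centered normal variables of variance $1/4$. Let
$\theta_v$ be its shift by $v=(v_1,\dots,v_l,v_0)$, where $v_0$ is the classical
part. In $\theta_v$, the vector $L\hat e$ has characteristic function
$e^{ik\cdot Lv-k^TYk/8}$, and its commutator matrix is $\frac i2K$. Moreover,
\begin{equation}
 \mathsf q(v)\coloneqq(Lv)^T\widetilde Y^{-1}Lv
 =\sum_{j=1}^l\Big(\nu_j-\sqrt{\nu_j^2-1}\Big)|v_j|^2+\frac{|v_0|^2}2 .
\end{equation}
Below, $c$ and $C$ are positive constants that depend only on the channel and on
parameters declared fixed. They may change from line to line.

\begin{lemma}\label{lem:noise}
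We have $\se(\theta_0,\theta_v)\le e^{-\mathsf q(v)}$. For nonzero positive
trace-class $P,Q$,
\begin{equation}
 \se(P\otimes\theta_0,Q\otimes\theta_v)\ge
 \frac{\sff(P,Q)^2}{\Tr[P+Q]}\,\frac{e^{-\mathsf q(v)}}{C(1+|v|)^C}.
\end{equation}
\end{lemma}
\begin{proof}
Consider one thermal mode $\theta=\sum_kp_k|k\rangle\langle k|$ with parameter
$\nu$. Draw $(k,k')$ with probability $p_k|\langle k'|D(v)|k\rangle|^2$. Then
\[
 \mathbb E\,e^{i\varphi(k'-k)}=\Tr[\theta D(-e^{-i\varphi}v)D(v)]
 =e^{|v|^2(i\sin\varphi-\nu(1-\cos\varphi))}.
\]
So $k'-k$ is a difference of independent Poisson variables with means
$(\nu\pm1)|v|^2/2$. Its generating function at $\sqrt{(\nu-1)/(\nu+1)}$ and its
probability at zero give
\[
 \Tr[\sqrt{\theta_0}\sqrt{\theta_v}]=e^{-(\nu-\sqrt{\nu^2-1})|v|^2},\qquad
 \sum_kp_k|\langle k|D(v)|k\rangle|^2=e^{-\nu|v|^2}I_0\big(\sqrt{\nu^2-1}\,|v|^2\big),
\]
where $I_0$ is the modified Bessel function. Both formulas are immediate for
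$\nu=1$. The classical densities $g,g'$ of $\theta_0,\theta_v$ satisfy
$\int\sqrt{gg'}=e^{-|v_0|^2/2}$ and $\int\min\{g,g'\}=2\Phi(-|v_0|)$, with $\Phi$
the standard normal distribution function. The upper bound follows from (F2).

For the lower bound, replace $P,Q$ by purifications with overlap $\sff(P,Q)$, and
replace both $g$ and $g'$ by $\min\{g,g'\}$. By (F1) this does not increase
$\se$. Apply (F5), keeping only terms with equal Fock indices. This gives the
lower bound
\[
 \frac{\sff(P,Q)^2}{\max\{\Tr P,\Tr Q\}}\,\Phi(-|v_0|)
 \prod_je^{-\nu_j|v_j|^2}I_0\Big(\sqrt{\nu_j^2-1}\,|v_j|^2\Big).
\]
Now use $I_0(a)\ge ce^a/(1+a)$ and $\Phi(-a)\ge ce^{-a^2/2}/(1+a)$ for $a\ge0$.
\end{proof}

\section{Strong Data-Processing}

In this section, we bound the divergence of any pair of states that passes
through $\cN$ almost without loss. For states $\rho,\sigma$ on $AR$, let
$Z\coloneqq\rho-\gamma\sigma=Z_+-Z_-$ be the Jordan decomposition. By~\eqref{eq:e},
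\begin{equation}\label{eq:Delta}
 \Delta_\gamma\coloneqq E_\gamma(\rho\Vert\sigma)-E_\gamma(\cN(\rho)\Vert\cN(\sigma))
 =\se(\cN(Z_+),\cN(Z_-)).
\end{equation}
We first recall two known ways to bound this loss from below. Write
$t=E_\gamma(\rho\Vert\sigma)$.
\begin{enumerate}
\item \emph{Quantum channels without a constraint.} By~\cite{NGH},
$\Delta_\gamma\ge t(1-\eta_\beta(\cN))$ for trivial $R$, where
$\beta=1+(\gamma-1)/t$ and $\eta_\beta$ is the contraction coefficient of
$E_\beta$. For our channels, $\eta_\beta=1$.
\item \emph{Classical channels with a constraint.} Here $Z_+\le\rho$ and
$Z_-\le\gamma\sigma$. For $\gamma=1$, the pair $Z_\pm/t$ therefore has average
energy at most $E/t$. This reduces the problem to
$t=1$~\cite[Proposition~2]{PW}.
\end{enumerate}

\begin{remark}[Coherence can change the order of decay]\label{rem:coherence}
The second reduction fails for quantum states. Consider the non-Gaussian channel
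with Kraus operators
$|0\rangle\langle0|+\sum_{k\ge1}\sqrt{1-e^{-k}}|k\rangle\langle k|$ and
$e^{-k/2}|0\rangle\langle k|$, $k\ge1$. For Fock-diagonal pairs in $\cG_E$, each
of $\cN(Z_\pm)$ has vacuum weight at least $te^{-2E/t}$, by Jensen's inequality.
With such signals, the trace distance after $n$ uses is $O(E/\ln n)$. Now take
$\sqrt{1-p}\,|0\rangle\pm\sqrt p\,|k\rangle$ with $k=\lceil\ln n\rceil$ and
$p=E/k$. After $n$ uses, their distance is $2\sqrt{p(1-p)}(1-e^{-k})^{n/2}$, which
has order $\sqrt{E/\ln n}$.
\end{remark}

We must therefore use the Gaussian structure. The first step is that a
displacement of the input can be hidden in the noise.

\begin{lemma}\label{lem:disp}
Fix $\kappa'>\kappa$. For positive trace-class $P,Q$ on $AR$ and all $z$,
\begin{equation}
 \Vert\sqrt PD(z)\sqrt Q\Vert_1^2\le Ce^{\kappa'|z|^2}\,\Tr[P+Q]\;\se(\cN(P),\cN(Q)).
\end{equation}
\end{lemma}
\begin{proof}
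The vector $X\hat r+L\hat e$ satisfies the canonical commutation relations. So
there is a channel $\mathcal M$, acting on $A$ and the noise system, that has
this vector as its output quadratures. It consists of a Gaussian unitary, a
partial trace, and a displacement controlled by the classical variables. Let
$v=-L^{-1}Xz$ and $Q_z=D(z)QD(z)^\dagger$. Comparing characteristic functions
gives $\mathcal M(P\otimes\theta_0)=\cN(P)$ and
$\mathcal M(Q_z\otimes\theta_v)=\cN(Q)$. Hence
$\se(\cN(P),\cN(Q))\ge\se(P\otimes\theta_0,Q_z\otimes\theta_v)$. Apply
Lemma~\ref{lem:noise}, noting that $\mathsf q(v)\le\kappa|z|^2$ and
$\sff(P,Q_z)=\Vert\sqrt PD(z)\sqrt Q\Vert_1$.
\end{proof}

The next result is the main tool. Part~(b) is our substitute for the inequalities
$Z_+\le\rho$ and $Z_-\le\gamma\sigma$.

\begin{proposition}[Phase-Space Separation]\label{prop:sep}
Fix $\kappa'>\kappa$. Let $d\ge2$, $1\le\gamma\le d^3$ and
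$(\rho,\sigma)\in\cG_{d^2}$, and suppose that $\Delta_\gamma\le e^{-\kappa'd^2}$.
The following hold with $\epsilon=Ce^{-cd^2}$, for every reference system $R$.
\begin{enumerate}
\item[(a)] If $|z-z'|\le d$ for all $z\in S$ and $z'\in S'$, then
$\se(Z_+(S),Z_-(S'))\le\epsilon$.
\item[(b)] For every Borel set $S$, we have $Z_+[S]\le\rho[S]+\epsilon$ and
$Z_-[S]\le\gamma\sigma[S]+\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $g(u)=\Vert\sqrt{Z_+}D(u)\sqrt{Z_-}\Vert_1$. Since $\Tr Z_+\le1$ and
$\Tr Z_-\le\gamma$, we always have $g\le d^{3/2}$. Choose $\kappa''>\kappa$ and
$\eta>0$ with $\kappa''(1+\eta)^2<\kappa'$. Lemma~\ref{lem:disp}
and~\eqref{eq:Delta} give
\begin{equation}\label{eq:g}
 g(u)\le Ce^{-cd^2}\qquad\text{for }|u|\le(1+\eta)d .
\end{equation}

First let $S\subseteq z+B_1$ and $S'\subseteq z'+B_1$, with $|z-z'|\le d$. The
operator $\Pi_{B_1}$ is diagonal in the Fock basis $|\mathbf k\rangle$, with
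entries at most $1/\mathbf k!$. Therefore
\[
 Z_+(S)\le\sum_{\mathbf k}\frac1{\mathbf k!}\,
 \langle\mathbf k|D(z)^\dagger Z_+D(z)|\mathbf k\rangle,
\]
and similarly for $Z_-(S')$. We use (F1), (F3) and the Weyl expansion
$|\mathbf k\rangle\langle\mathbf l|
=\pi^{-m}\int\langle\mathbf l|D(-u)|\mathbf k\rangle D(u)\,du$ to get
\begin{align}
 \sff(Z_+(S),Z_-(S'))
 &\le\sum_{\mathbf k,\mathbf l}
 \frac{\Vert\sqrt{Z_+}D(z)|\mathbf k\rangle\langle\mathbf l|D(z')^\dagger\sqrt{Z_-}\Vert_1}
 {\sqrt{\mathbf k!\,\mathbf l!}}\notag\\
 &\le\pi^{-m}\int\sum_{\mathbf k,\mathbf l}
 \frac{|\langle\mathbf l|D(-u)|\mathbf k\rangle|}{\sqrt{\mathbf k!\,\mathbf l!}}\;
 g(z-z'+u)\,du.\label{eq:weyl}
\end{align}
For one mode, the entries of $D(-u)$ are bounded in modulus by those of
$e^{-|u|^2/2}e^{|u|a^\dagger}e^{|u|a}$. The vector $\sum_k|k\rangle/\sqrt{k!}$
has squared norm $e$ and is fixed by $a$. So the sum in~\eqref{eq:weyl} is at
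most $\prod_je^{1+2|u_j|-|u_j|^2/2}\le Ce^{-|u|^2/4}$. Splitting the integral at
$|u|=\eta d$ and using~\eqref{eq:g} bounds~\eqref{eq:weyl} by $Ce^{-cd^2}$.

Nonempty sets $S,S'$ as in (a) have diameter at most $2d$. Partition each into
$O(d^{2m})$ pieces of diameter at most one, and apply the last bound to each pair
of pieces. Then (F3) and (F2) prove (a).

For (b), first let $S$ have diameter at most $d$. By~\eqref{eq:e} and (a),
\begin{equation}\label{eq:local}
 Z_\pm[S]=\Tr(Z(S))_\pm+\se(Z_+(S),Z_-(S))\le\Tr(Z(S))_\pm+\epsilon .
\end{equation}
Here $\Tr(Z(S))_+\le\rho[S]$ and $\Tr(Z(S))_-\le\gamma\sigma[S]$. By
partitioning, (b) holds for subsets of $B_\ell$, $\ell\ge1$, with error
$C\ell^{2m}\epsilon$. To treat the outside of $B_\ell$, write $Z_\pm=\pm M_\pm Z$
with projections $M_\pm$. Cauchy--Schwarz and Markov's inequality give
\[
 Z_\pm[B_\ell^c]\le\sqrt{\rho[B_\ell^c]}+\gamma\sqrt{\sigma[B_\ell^c]}
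 \le(1+\gamma)\sqrt{2d^2+m}\,/\ell .
\]
With $\ell=1+\epsilon^{-1/(2m+1)}$, both errors are exponentially small in $d^2$.
Adjusting $c$ and $C$ completes the proof.
\end{proof}

Heterodyne detection adds $m$ to the second moment. To obtain sharp constants, we
remove this contribution.

\begin{lemma}\label{lem:moment}
Let $\xi(z)\coloneqq(|z|-\sqrt d)_+$. As $d\to\infty$, uniformly over states,
$\int\xi^2\,\rho[dz]\le\Tr[\hN\rho]+o(1)$.
\end{lemma}
\begin{proof}
The law of $|z|^2$ is a mixture of Gamma variables $G_{k+m}$ of shape $k+m$,
weighted by the distribution of $\hN=k$. We have $\xi^2\le(|z|^2-d)_+$ and
\[
 \mathbb E(G_{k+m}-d)_+=k+m-\mathbb E\min\{G_{k+m},d\}\le k+m-\mathbb E\min\{G_m,d\}.
\]
The last expectation tends to $m$.
\end{proof}

\begin{theorem}[Non-Linear SDPI]\label{thm:sdpi}
Fix $\kappa'>\kappa$ and $E_0>0$. Let $E_0\le E\le d^2$, let
$(\rho,\sigma)\in\cG_E$, and put $t=E_1(\rho\Vert\sigma)$. The following hold as
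$d\to\infty$, uniformly in the states and, in (i) and (ii), in $E$.
\begin{enumerate}
\item[(i)] If $\rho_R=\sigma_R$ and $\Delta_1\le e^{-\kappa'd^2}$, then
$t\le(4+o(1))E/d^2$.
\item[(ii)] If $R$ is trivial and $\Delta_\gamma\le e^{-\kappa'd^2}$ for both
$\gamma=1$ and $\gamma=1+d^{-3}$, then $t(2-t)\le(4+o(1))E/d^2$.
\item[(iii)] Fix $\gamma>1$ and $E$. If $R$ is trivial and
$\Delta_\gamma\le e^{-\kappa'd^2}$, then
$E_\gamma(\rho\Vert\sigma)\le(2+o(1))E/d^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $d'=d-2\sqrt d$. For $0\le a\le d'$, Proposition~\ref{prop:sep}(a) applies to
the sets $\{\xi\le a\}$ and $\{\xi\le d'-a\}$, in either order.

\medskip\noindent(i) Since $\rho_R=\sigma_R$, the operators $Z_\pm$ have the same
marginal $\omega$ on $R$, and $\Tr\omega=t$. Both $P=Z_+(\{\xi\le a\})$ and
$Q=Z_-(\{\xi\le d'-a\})$ are at most $\omega$. With the optimal $M$
in~\eqref{eq:e},
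\[
 \Tr[P+Q]=\se(P,Q)+\Tr[MP+(I-M)Q]\le\epsilon+t .
\]
Taking complements and using Proposition~\ref{prop:sep}(b), we get
\[
 \rho[\xi>a]+\sigma[\xi>d'-a]\ge t'\coloneqq t-3\epsilon\qquad(0\le a\le d').
\]
We may assume $t'>0$. The function
$\chi(a)=\min\{\rho[\xi>a],t'\}+\min\{\sigma[\xi>a],t'\}$ takes values in
$[0,2t']$ and satisfies $\int_0^{d'}\chi\ge t'd'$. Among such functions,
$\int_0^{d'}2a\chi(a)\,da$ is smallest for $2t'\mathbf 1_{[0,d'/2]}$.
Lemma~\ref{lem:moment} then gives $2E+o(1)\ge t'd'^2/2$, which proves (i).

\medskip\noindent(ii) Let $\eta=d^{-3}$, $p=t/2$ and $\bar\rho=(\rho+\sigma)/2$.
By Lemma~\ref{lem:moment}, it suffices to prove
\begin{equation}\label{eq:var}
 \int\xi^2\,\bar\rho[dz]\ge p(1-p)d'^2-o(1).
\end{equation}
Let $a\ge0$ be minimal such that $S=\{\xi\le a\}$ has $\bar\rho[S]\ge\eta$. Then
$\bar\rho[\xi\ge a]\ge1-\eta$, which proves~\eqref{eq:var} if $a>d'/2$.

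Suppose $a\le d'/2$. For one of the two values of $\gamma$, we have
$|Z[S]|\ge\eta^2/4$. Indeed, if $\sigma[S]\ge\eta/2$, the two values of $Z[S]$
differ by at least $\eta^2/2$. Otherwise $\rho[S]-\sigma[S]\ge\eta$. Fix this
$\gamma$. For large $d$, one of $Z_\pm[S]$ exceeds $\epsilon$. On scalars $\se$
is the minimum, so the other part satisfies $Z_\mp[\xi\le d'-a]\le\epsilon$. Both
parts have trace at least $t-\eta$. Proposition~\ref{prop:sep}(b) therefore gives
$\bar\rho[\xi>d'-a]\ge p-O(\eta)$. Hence
\[
 \int\xi^2\,\bar\rho[dz]\ge(1-p)a^2+p(d'-a)^2-O(\eta d^2),
\]
and minimizing over $a$ gives~\eqref{eq:var}.

\medskip\noindent(iii) By Markov's inequality, $\sigma[\xi=0]\to1$. Thus
$Z_-[\xi=0]\ge\gamma\sigma[\xi=0]-1>\epsilon$ for large $d$, and so
$Z_+[\xi\le d']\le\epsilon$. It follows that
$\Tr Z_+\le\rho[\xi>d']+2\epsilon\le(2E+o(1))/d'^2$.
\end{proof}

We next construct signals that attain the two exponents. For a state $\phi$ and a
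unit vector $u$, write $\phi_a=D(au)\phi D(au)^\dagger$. If $\phi$ has zero mean
and photon number $e_0$, then $\phi_a$ has photon number $e_0+a^2$. The second
construction uses the encoding of continuous-variable dense coding~\cite{BK},
followed by an optimal joint test.

\begin{proposition}[Achievability]\label{prop:signals}
In each case below, there are a zero-mean state $\phi$, with photon number
$e_0\in(0,\infty)$, and a unit vector $u$ such that
\begin{equation}\label{eq:signals}
 \se(\cN(\phi_a),\cN(\phi_{a+r}))\le e^{-\kappa_*r^2}
 \qquad\text{for all $a$ and all sufficiently large $r$.}
\end{equation}
\begin{enumerate}
\item[(a)] $0<\kappa_*<\kappa_0$, and $\phi$ is a state on $A$. Here $e_0$ can be
arbitrarily small.
\item[(b)] $0<\kappa_*<\kappa$, and $\phi$ is a state on $AR$.
\end{enumerate}
\end{proposition}
\begin{proof}
By displacement covariance, we may take $a=0$.

(a) Let $u$ be a top eigenvector of $X^TY^{-1}X$, and put
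$k=Y^{-1}Xu/(2\kappa_0)$. Then $X^Tk=u$. Measuring $k\cdot\hat r$ at the output
gives the input quadrature $u\cdot\hat r$ plus independent normal noise of
variance $1/(8\kappa_0)$. Multiply the vacuum wave function by a smooth even
cutoff supported on $|u\cdot\hat r|\le\ell$, and normalize to obtain $\phi$. For a
wide cutoff, $e_0$ is as small as we wish. A threshold at $r/2>\ell$ has total
error at most $e^{-\kappa_0(r-2\ell)^2}$.

(b) Let $\Sigma=\operatorname{diag}(1,-1,\dots,1,-1)$. Let $\phi$ be a product of
two-mode squeezed vacua in which the commuting components of
$\hat r_A-\Sigma\hat r_R$ are independent with variance $s/4$. On the channel
output $B$ and the reference, consider $\hat o=\hat r_B-X\Sigma\hat r_R$. Its
components are linearly independent, and its commutator matrix is $\frac i2K$. In
the state $\cN(\phi_r)$, its characteristic function is
\[
 \exp\big(ir\,k\cdot Xu-k^TY_sk/8\big),\qquad Y_s\coloneqq Y+sXX^T .
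\]
Let $L_s$ and $\widetilde Y_s$ be the matrices associated with $(Y_s,K)$. A
Gaussian unitary, followed by homodyne detection of the commuting coordinates and
a partial trace, extracts $L_s^{-1}\hat o$. The result is the noise system of
$(Y_s,K)$ in the state $\theta_v$, where $L_sv=rXu$. By Lemma~\ref{lem:noise}, the
error is at most $\exp(-r^2u^TX^T\widetilde Y_s^{-1}Xu)$. Since
$\widetilde Y_s\to\widetilde Y$ as $s\to0$, it remains to take $s$ small and $u$
a top eigenvector of $X^T\widetilde Y^{-1}X$.
\end{proof}

\section{$F_\gamma$ Curves under an Energy Constraint}

In this section, we consider the constrained version of the curves in~\cite{NGH}:
\begin{equation}
 F_\gamma(t)\coloneqq\sup\{E_\gamma(\cN(\rho)\Vert\cN(\sigma)):
 E_\gamma(\rho\Vert\sigma)\le t,\ (\rho,\sigma)\in\cG_E\}.
\end{equation}
The states here are on $A$. The \emph{complete} curve $F_\gamma^{\mathrm c}$
allows states on $AR$ with $\rho_R=\sigma_R$, as for the complete contraction
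coefficient~\cite{GHNW}.

\begin{theorem}\label{thm:curves}
Fix $E>0$. As $t\to0$,
\begin{equation}
 F_1^{\mathrm c}(t)=t-e^{-(4\kappa+o(1))E/t}.
\end{equation}
Moreover, for fixed $\gamma\ge1$, with $b=4$ if $\gamma=1$ and $b=2$ if $\gamma>1$,
\begin{equation}
 t-e^{-(b\kappa_0+o(1))E/t}\le F_\gamma(t)\le t-e^{-(b\kappa+o(1))E/t}.
\end{equation}
\end{theorem}
\begin{proof}
Fix $\kappa'>\kappa$ and $\eta>0$. Put $d^2=(b+\eta)E/t$ and
$\delta=e^{-\kappa'd^2}=o(t)$. If a feasible pair has output divergence greater
than $t-\delta$, then $\Delta_\gamma<\delta$. Theorem~\ref{thm:sdpi}(i) or (iii)
gives $t-\delta\le(b+o(1))t/(b+\eta)$, which is false for small $t$. This proves
the upper bounds.

For the lower bounds, use Proposition~\ref{prop:signals}. When $\gamma=1$, take
the pair $(1-t)|0\rangle\langle0|\otimes\phi_R+t\phi_{\pm r/2}$, where
$t(e_0+r^2/4)=E$ and $R$ is trivial in case (a). Its output distance is at least
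$t(1-e^{-\kappa_*r^2})$. When $\gamma>1$, take $\rho=(1-t)\phi_0+t\phi_r$ and
$\sigma=\phi_0$, where $e_0+tr^2/2=E$. The test in~\eqref{eq:signals} shows that
the output divergence is at least $t-(1+\gamma)e^{-\kappa_*r^2}$. Finally, let
$\kappa_*$ approach its limit and, in case (a), let $e_0\to0$.
\end{proof}

\subsection{A Mode-Independent Bound for Pure Loss}

The error terms above depend on the number of modes. For pure loss, a different
argument removes this dependence. Here $\cN$ has transmissivity
$\lambda\in(0,1)$ on each mode, $\mu=1-\lambda$, and $\kappa=\lambda/\mu$.

Two states with the same reference marginal have purifications related by an
operator that does not act on the reference. We deform this operator analytically
until it can be implemented from the environment of the channel. The use of the
three-lines theorem is inspired by lossy population recovery~\cite{MS,PSW}. The
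exponent $\lambda/(1-\lambda)$ also appears in the error rates of
Gottesman--Kitaev--Preskill codes~\cite{Zheng}.

\begin{lemma}\label{lem:lines}
Let $\tau_\pm$ be states on $AR$ with equal marginals on $R$, and put
$x=\sff(\cN(\tau_+),\cN(\tau_-))$. For $0<w\le\min\{\kappa,\mu/2\}$, there is a
bounded function $G$ of $\hN$ such that
\begin{equation}\label{eq:lines}
 0\le G\le w\hN,\qquad
 \Vert\sqrt{\tau_+}\,G\sqrt{\tau_-}\Vert_1\le2x,\qquad
 1-\Tr[G(\tau_++\tau_-)]\le x^{w/\kappa}.
\end{equation}
In particular, $x\ge\exp(-\kappa\Tr[\hN(\tau_++\tau_-)])$.
\end{lemma}
\begin{proof}
Choose purifications $\psi_\pm$ on $ARR'$. Their marginals on $R$ agree, so some
contraction $U$ on $AR'$ satisfies $U\psi_-=\psi_+$ and $U^\dagger\psi_+=\psi_-$.

Let $\varepsilon(z)=e^{|z|^2/2}|z\rangle$, so that
$\langle\varepsilon(y)|\varepsilon(z)\rangle=e^{\langle y,z\rangle}$ for
$y,z\in\mathbb C^m$. For $|\alpha|^2+|\beta|^2\le1$, define
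$J_{\alpha,\beta}:A\to AA'$ by
$J_{\alpha,\beta}\,\varepsilon(z)=\varepsilon(\alpha z)\otimes\varepsilon(\beta z)$.
It is a contraction, since $J^\dagger J=(|\alpha|^2+|\beta|^2)^{\hN}$. The
isometry $V=J_{\sqrt\lambda,\sqrt\mu}$ dilates $\cN$, with the environment as its
second factor. Define the contraction
\[
 O_{\alpha,\beta}\coloneqq J_{\bar\alpha,\bar\beta}^\dagger\,(U\otimes I_{A'})\,J_{\alpha,\beta}
 \quad\text{on }AR'.
\]
Its matrix elements, which are operators on $R'$, are
\[
 \langle\varepsilon(y)|O_{\alpha,\beta}|\varepsilon(z)\rangle
 =e^{\beta^2\langle y,z\rangle}\langle\varepsilon(\bar\alpha y)|U|\varepsilon(\alpha z)\rangle .
\]
Comparing matrix elements shows that
$V^\dagger(I\otimes O_{\alpha',\beta'})V=O_{\alpha,\beta}$ whenever
$\alpha=\sqrt\mu\,\alpha'$ and $\beta^2=\lambda+\mu\beta'^2$. The environment and
$R'$ purify $\cN(\tau_\pm)$, so (F4) gives
\begin{equation}\label{eq:domain}
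 |\langle\psi_+|O_{\alpha,\beta}|\psi_-\rangle|\le x
 \qquad\text{if }|\alpha|^2+|\beta^2-\lambda|\le\mu .
\end{equation}

For complex $w$ with $\operatorname{Re}w\ge0$, set
\[
 \alpha=\frac1{1+w},\qquad\beta=\frac w{1+w},\qquad
 H(w)=\langle\psi_+|O_{\alpha,\beta}|\psi_-\rangle .
\]
Then $|\alpha|^2+|\beta|^2\le1$, so $|H|\le1$. Truncating $\psi_\pm$ in photon
number expresses $H$ as a uniform limit of polynomials in $\alpha,\beta$. Hence
$H$ is continuous, and holomorphic in the interior. For $w=\kappa+iv$ with $v$
real,
\[
 w^2-\lambda(1+w)^2=-\kappa-\mu v^2,\qquad 1+\kappa+\mu v^2=\mu|1+w|^2 .
\]
Thus the condition in~\eqref{eq:domain} holds, with equality, on the entire line
$\operatorname{Re}w=\kappa$. The three-lines theorem gives
$|H(w)|\le x^{w/\kappa}$ for $0<w\le\kappa$.

Now let $w$ be as in the statement. Then $\alpha+\beta=1$. Put
$\zeta=\alpha^2+\beta^2$ and
\[
 G\coloneqq(1-\alpha^{\hN})+\tfrac12(1-2\alpha^{\hN}+\zeta^{\hN})
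 =2(1-\alpha^{\hN})-\tfrac12(1-\zeta^{\hN}).
\]
Write $J_{\alpha,\beta}\psi_\pm=\psi_\pm\otimes|0\rangle-\chi_\pm$. We have
\[
 \langle\psi_\pm\otimes0|\chi_\pm\rangle=\Tr[\tau_\pm(1-\alpha^{\hN})],\qquad
 \Vert\chi_\pm\Vert^2=\Tr[\tau_\pm(1-2\alpha^{\hN}+\zeta^{\hN})].
\]
Expand $H(w)$, using the two identities for $U$ and
$|\langle\chi_+|U|\chi_-\rangle|\le\frac12(\Vert\chi_+\Vert^2+\Vert\chi_-\Vert^2)$.
This gives $\operatorname{Re}H(w)\ge1-\Tr[G(\tau_++\tau_-)]$, which proves the
third claim in~\eqref{eq:lines}.

Since $\zeta\ge\alpha^2$, we have $G\ge0$. Also $G(0)=0$ and
\[
 G(k+1)-G(k)=2\beta\alpha^k-\alpha\beta\zeta^k
 \le\beta(2\alpha^k-\alpha^{2k+1})\le\beta/\alpha=w .
\]
This proves the first claim. For the second, note that
$s^{\hN}=V^\dagger(I\otimes((s-\lambda)/\mu)^{\hN})V$ for $s\in[\lambda,1]$. Both
$\alpha$ and $\zeta$ are at least $\alpha^2\ge1-2w\ge\lambda$. So
$G=V^\dagger(I\otimes G')V$ with $-\frac12\le G'\le2$, and (F4) applies. The
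final assertion follows by letting $w\to0$.
\end{proof}

\begin{theorem}[Explicit SDPI for Pure Loss]\label{thm:loss}
Let $(\rho,\sigma)\in\cG_E$ be states of any number of modes, let $\gamma\ge1$,
and let $t=E_\gamma(\rho\Vert\sigma)>0$. Then
\begin{equation}
 E_\gamma(\cN(\rho)\Vert\cN(\sigma))\le
 t-\frac{\mu^4}{81}\,\frac{t^2}{2t+\gamma-1}\,e^{-4\kappa E/t}.
\end{equation}
For $\gamma=1$, this also holds for states on $AR$ with $\rho_R=\sigma_R$, and in
that setting the constant $4\kappa$ is optimal.
\end{theorem}
\begin{proof}
Let $s=\Tr Z_-=t+\gamma-1$, $\tau_+=Z_+/t$ and $\tau_-=Z_-/s$. In both settings,
Lemma~\ref{lem:lines} applies. By (F2) and (F3),
\[
 \se(\sqrt GZ_+\sqrt G,\sqrt GZ_-\sqrt G)\le\Vert\sqrt{Z_+}\,G\sqrt{Z_-}\Vert_1\le2x\sqrt{ts}.
\]
As in~\eqref{eq:local}, it follows that
\[
 \Tr[GZ_+]\le\Tr[G\rho]+2x\sqrt{ts},\qquad
 \Tr[GZ_-]\le\gamma\Tr[G\sigma]+2x\sqrt{ts}.
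\]
Put $y=x\sqrt{s/t}\ge x$. Since $\gamma/s\le1/t$, we get
$\Tr[G(\tau_++\tau_-)]\le2wE/t+4y$. Therefore
\begin{equation}\label{eq:y}
 1-4y-2wE/t\le y^{w/\kappa}\qquad(0<w\le\min\{\kappa,\mu/2\}).
\end{equation}
Taking $w$ small shows that $y>0$.

We claim that $y\ge\frac19\mu^2e^{-2\kappa E/t}$. We may assume $y<\mu^2/9$. Then
$w=4\kappa y$ is allowed in~\eqref{eq:y}. With $h=\ln(1/y)$, we have
$y^{4y}\le1-4yh+8y^2h^2$, and so
\[
 h\le1+2yh^2+2\kappa E/t\le1+8e^{-2}+2\kappa E/t<\ln9+2\kappa E/t .
\]
This proves the claim. By~\eqref{eq:Delta} and (F2),
$\Delta_\gamma\ge tsx^2/(t+s)=t^2y^2/(t+s)$, which is the stated bound.
Optimality follows from Theorem~\ref{thm:curves}.
\end{proof}

\section{Repeater Chains}

In this section, we return to a general Gaussian channel and apply our results to
its sequential composition. Stations $1,\dots,n+1$ are joined by $n$ copies of
$\cN$, where copy $j$ maps $A_j$ to $B_j$. Station~1 holds a message $W$ from a
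finite alphabet. In the \emph{entanglement-assisted} model, the stations share an
arbitrary state on $R_1\cdots R_{n+1}$ that is independent of $W$. This includes
shared randomness. Station~1 applies a channel $R_1\to A_1$ depending on $W$, and
station $j\in\{2,\dots,n\}$ applies an arbitrary channel $B_{j-1}R_j\to A_j$. The
receiver holds $B_nR_{n+1}$. On average over $W$, each $A_j$ must contain at most
$E$ photons. In the \emph{unassisted} model, all $R_j$ are trivial.

Let $T_n^{\ea}(E)$ be the supremum of the trace distance between the receiver's
two states when $W$ is a uniform bit. The best guessing probability is then
$(1+T_n^{\ea})/2$. Let $I_n^{\ea}(E)$ be the supremum of the Holevo information
$I(W;B_nR_{n+1})$ over all messages and protocols. The unassisted quantities are
$T_n(E)$ and $I_n(E)$.

\subsection{Trace Distance}

\begin{theorem}\label{thm:T}
Fix $E_0>0$. As $n\to\infty$, uniformly in $E\ge E_0$,
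\begin{equation}
 T_n^{\ea}(E)=(1+o(1))\min\left\{1,\frac{4\kappa E}{\ln n}\right\},
\end{equation}
and $T_n=T_n(E)$ satisfies
\begin{equation}
 (1-o(1))\min\left\{1,\frac{4\kappa_0E}{\ln n}\right\}\le T_n(2-T_n)
 \le(1+o(1))\min\left\{1,\frac{4\kappa E}{\ln n}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Before link $j$, consider the two states of
$A_jR_{j+1}\cdots R_{n+1}$. Their marginals on $R_{j+1}\cdots R_{n+1}$ agree, and
the rest of the protocol applies the same channels to both. For each $\gamma$,
data processing shows that the losses $\Delta_\gamma$ of the $n$ links sum to at
most one. Fix $\kappa'>\kappa$ and put
\begin{equation}\label{eq:d}
 d^2=\ln(n/2)/\kappa' .
\end{equation}
For any two values of $\gamma$, some link has both losses at most
$2/n=e^{-\kappa'd^2}$. Apply Theorem~\ref{thm:sdpi}(i) or (ii) at that link, and
then data processing. If $E>d^2$, the trivial bound of one suffices. Let
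$\kappa'\downarrow\kappa$.

\emph{Lower bounds.} Take $\phi$ and $\kappa_*$ from
Proposition~\ref{prop:signals}. Fix $\eta>0$ and put
\begin{equation}\label{eq:r}
 r^2=(1+\eta)\ln n/\kappa_* .
\end{equation}
Each station decodes a binary symbol with the test in~\eqref{eq:signals} and
sends it again. Given either initial symbol, the probability of any error in the
chain is at most $n^{-\eta}$.

With assistance, neighbouring stations share a copy of $\phi$. All stations also
share a coin, which activates the chain with probability
$q=\min\{1,E/(e_0+r^2/4)\}$. An active chain uses the symbols $\phi_{\pm r/2}$,
and an inactive one sends vacuum. The final trace distance is at least
$q(1-2n^{-\eta})$.

Without assistance, choose $e_0\le\eta E_0$, with $\eta<1/2$. Define
$q\in[0,1]$ by $q(2-q)=\min\{1,4(E-2e_0)/r^2\}$. Use $\phi_{-qr/2}$ as the symbol
``off'' and $\phi_{r-qr/2}$ as ``on''. Station~1 sends ``off'' if $W=0$. If $W=1$,
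it sends ``on'' with probability $q$ and ``off'' otherwise. For large $n$, each
link has energy at most $e_0+q(2-q)r^2/4+n^{-\eta}r^2\le E$. The final trace
distance is at least $q-2n^{-\eta}$. In both cases, let $\eta\to0$ and let
$\kappa_*$ approach its limit.
\end{proof}

\begin{corollary}[Lifetime of a Bit under Loss]\label{cor:life}
For pure loss on any number of modes, every assisted or unassisted protocol with
final trace distance $T>0$ satisfies
\begin{equation}
 n\le\frac{162}{(1-\lambda)^4}\,\ln\!\Big(\frac1T\Big)
 \exp\!\left(\frac{4\lambda}{1-\lambda}\,\frac ET\right).
\end{equation}
For fixed $E$, the law $T_n^{\ea}\sim4\kappa E/\ln n$ therefore holds even if the
number of modes grows arbitrarily with $n$.
\end{corollary}
\begin{proof}
The trace distance before each link is at least $T$. By Theorem~\ref{thm:loss},
$T\le(1-\mu^4e^{-4\kappa E/T}/162)^n$, which gives the bound. If
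$T\ge(\ln n)^{-2}$, taking logarithms gives $4\kappa E/T\ge(1-o(1))\ln n$. The
matching protocol of Theorem~\ref{thm:T} needs only one mode.
\end{proof}

\begin{remark}[Optical circuits and memories]
A station can be any layer of an optical circuit, with non-Gaussian gates,
measurements and fresh ancillas. So Corollary~\ref{cor:life} also bounds the depth
at which such a circuit can still depend on its input, provided that everything
passed between layers undergoes loss.
\end{remark}

\subsection{Holevo Information}

We use Frenkel's integral formula~\cite{Frenkel}, in the form given in~\cite{HT}:
\begin{equation}\label{eq:frenkel}
 D(\rho\Vert\sigma)=\int_1^\infty\left(\frac{E_\gamma(\rho\Vert\sigma)}\gamma
 +\frac{E_\gamma(\sigma\Vert\rho)}{\gamma^2}\right)d\gamma .
\end{equation}
We only need the inequality ``$\le$''. It extends from finite to infinite
dimensions by applying truncation channels, using lower semicontinuity on the left
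and data processing on the right. To control large $\gamma$, we use the following
lemma. The contraction in its proof is the one of Datta and Renner~\cite{DR}.

\begin{lemma}\label{lem:avg}
Let $p$ be a probability distribution, let $P_w,Q,\delta_w$ be positive
trace-class operators, and put $\bar P=\sum_wp_wP_w$. If
$P_w\le\bar P+Q+\delta_w$ for all $w$, then for $\gamma\ge2$,
\begin{equation}
 \sum_wp_w\Tr(P_w-\gamma\bar P)_+\le\frac4\gamma\Tr Q+2\sum_wp_w\Tr\delta_w .
\end{equation}
\end{lemma}
\begin{proof}
Let $P=\gamma\bar P/2\ge\bar P$. There is a contraction $\Gamma$ with
$\Gamma\sqrt{P+Q}=\sqrt P$. Then
\[
 P_w\le2\Gamma P_w\Gamma^\dagger+2(I-\Gamma)P_w(I-\Gamma)^\dagger
 \le\gamma\bar P+2\Gamma\delta_w\Gamma^\dagger+2(I-\Gamma)P_w(I-\Gamma)^\dagger .
\]
By (F2), the average trace of the last term is
\[
 \frac4\gamma\Tr[(I-\Gamma)P(I-\Gamma)^\dagger]
 \le\frac4\gamma\Vert\sqrt{P+Q}-\sqrt P\Vert_2^2\le\frac4\gamma\Tr Q.\qedhere
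\]
\end{proof}

\begin{theorem}\label{thm:I}
Fix $E>0$. As $n\to\infty$,
\begin{equation}
 (\kappa_0-o(1))\,E\,\frac{\ln\ln n}{\ln n}\le I_n(E)\le I_n^{\ea}(E)
 =(\kappa+o(1))\,E\,\frac{\ln\ln n}{\ln n}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bound.} Before a given link, let $\rho_w$ be the state, for $W=w$, of
its input $A$ and the shares $R$ of all later stations. These states have a common
marginal $\omega$ on $R$. Put $\bar\rho=\sum_wp_w\rho_w$ and
\[
 \rho=\sum_wp_w|w\rangle\langle w|\otimes\rho_w,\qquad
 \sigma=\sum_wp_w|w\rangle\langle w|\otimes\bar\rho .
\]
We regard $WR$ as the reference. The two marginals on $WR$ agree, and
$(\rho,\sigma)\in\cG_E$. The relative entropy of the corresponding pair at the
receiver is the Holevo information $I$. Let $\mathcal E(\gamma)$ be the
hockey-stick divergence of that final pair. With $d$ as in~\eqref{eq:d}, we claim
that, uniformly over protocols,
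\begin{equation}\label{eq:four}
\begin{aligned}
 \mathcal E(1)&=O(d^{-2}),&\qquad \mathcal E(\ln d)&\le(E+o(1))d^{-2},\\
 \mathcal E(d^2\ln d)&=o(d^{-2}),& \mathcal E(\gamma)&\le C\gamma^{-1/(2m+1)}\quad(\gamma\ge2).
\end{aligned}
\end{equation}

For each of the first three values of $\gamma$, choose a link with
$\Delta_\gamma\le e^{-\kappa'd^2}$. At this link,
$\mathcal E(\gamma)\le\Tr Z_+$. The first estimate is Theorem~\ref{thm:sdpi}(i).
For the next two, note that $\rho_w(S)\le\omega=\bar\rho(S)+\bar\rho(S^c)$.
So~\eqref{eq:local} and Lemma~\ref{lem:avg} give
\begin{equation}\label{eq:cell}
 Z_+[S]\le\frac4\gamma\,\bar\rho[S^c]+\epsilon\qquad\text{if }\operatorname{diam}S\le d .
\end{equation}
For fixed $a>0$, Proposition~\ref{prop:sep}(b) and Lemma~\ref{lem:moment} give
\begin{equation}\label{eq:tail}
 Z_+[B_{ad}^c]\le\bar\rho[B_{ad}^c]+\epsilon\le\frac{E+o(1)}{a^2d^2}.
\end{equation}
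Fix $\eta\in(0,1/2)$.

For $\gamma=\ln d$, partition $B_{(1-\eta)d}$ into $O(1)$ sets $S_i$ of diameter
at most $d$. Each $S_i\cup B_{\eta d}$ still has diameter at most $d$. Applying
\eqref{eq:cell} to this union gives
$Z_+[S_i]\le4\bar\rho[B_{\eta d}^c]/\ln d+\epsilon=o(d^{-2})$. Together
with~\eqref{eq:tail}, this yields $\Tr Z_+\le(E+o(1))/((1-\eta)d)^2$.

For $\gamma=d^2\ln d$, partition $B_{d/\eta}$ into $O(1)$ sets of diameter at most
$d$. By~\eqref{eq:cell}, each contributes $o(d^{-2})$. So
$\Tr Z_+\le(\eta^2E+o(1))/d^2$. Letting $\eta\to0$ proves the second and third
estimates.

For the fourth, work at any link. Let $\Pi$ project onto $\hN<k$, so that its rank
is at most $k^m$. We have
\[
 \rho_w\le2\Pi\rho_w\Pi+2\Pi^\perp\rho_w\Pi^\perp
 \le2k^m\,\Pi\otimes\omega+2\Pi^\perp\rho_w\Pi^\perp,
\]
by the standard inequality $P_{AR}\le(\dim A)\,I_A\otimes P_R$ on the range of
$\Pi$. Lemma~\ref{lem:avg} gives $\mathcal E(\gamma)\le8k^{2m}/\gamma+4E/k$. Take
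$k=\lceil\gamma^{1/(2m+1)}\rceil$. This completes the proof of~\eqref{eq:four}.

The second term in~\eqref{eq:frenkel} contributes at most $\mathcal E(1)$. Split
the integral of the first term at $\ln d$, $d^2\ln d$ and $d^{4m+2}$. Since
$\mathcal E$ is non-increasing,
\begin{align*}
 I&\le(1+\ln\ln d)\,\mathcal E(1)+2(\ln d)\,\mathcal E(\ln d)
 +(4m+2)(\ln d)\,\mathcal E(d^2\ln d)+O(d^{-2})\\
 &\le(2E+o(1))\frac{\ln d}{d^2}=(\kappa'+o(1))\,E\,\frac{\ln\ln n}{\ln n}.
\end{align*}
Let $\kappa'\downarrow\kappa$.

\emph{Lower bounds.} Use decode-and-forward with the symbols $\phi_0$ and
$\phi_r$, where $r$ is given by~\eqref{eq:r}. A shared coin activates the chain
with a fixed probability $q$. Without assistance, take $q=1$ and $e_0$ small. With
assistance, $e_0$ is fixed and we take $q$ small. In either case, we can arrange
$2qe_0\le\eta E$ with $\eta<1$. Let $W$ equal one with probability
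$p=(E/q-2e_0)/r^2$, and send $\phi_r$ exactly when $W=1$. For large $n$, each link
has energy at most $q(e_0+r^2(p+n^{-\eta}))\le E$. With $h_2$ the binary entropy,
Fano's inequality gives
\[
 I\ge q\big(h_2(p)-h_2(n^{-\eta})\big)=(E-2qe_0+o(1))\,\frac{\ln\ln n}{r^2}.
\]
Let $\eta\to0$ and let $\kappa_*$ approach its limit.
\end{proof}

\begin{remark}[Unassisted pure loss]
One can instead use the vacuum and a Fock state $|k\rangle$ as the symbols ``off''
and ``on''. Photon counting then has error $(1-\lambda)^k$. For fixed $E$, the
unassisted lower bounds in Theorems~\ref{thm:T} and~\ref{thm:I} therefore also
hold with $-\ln(1-\lambda)$ in place of $\kappa_0$. The ratio of the upper and
lower constants thus tends to one as $\lambda\to0$, the regime of long links.
\end{remark}

\section{Conclusion and Future Work}

We proved non-linear SDPI for energy-constrained bosonic Gaussian channels and
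used them to find the rate at which information dissipates along a chain of
arbitrary quantum repeaters. With shared entanglement, the single constant $\kappa$
determines the exponent of the complete Dobrushin curve and the leading behaviour
of both the trace distance and the Holevo information. Hockey-stick divergences
with $\gamma>1$ enter twice. Values just above one give the stronger converse for
unassisted chains, and values between $\ln d$ and $d^2\ln d$ give the leading term
of the Holevo information.

Two questions remain open. The first is the exact unassisted constant when
$\kappa_0<\kappa$. The Fock-state protocol shows that it is not always $\kappa_0$.
The second is whether Theorem~\ref{thm:loss} has a mode-independent analogue, with
the optimal exponent, for thermal loss and for amplifiers.

\end{document}
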